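\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cls}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\SAT}[2]{\ensuremath{\mathrm{SAT}_{\mathsf{#1}}^{\mathsf{#2}}}}
\newcommand{\Lang}[2]{\ensuremath{\mathcal{L}_{\mathsf{#1}}^{\mathsf{#2}}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{{\triangleright}}
\newcommand{\en}{{\triangleleft}}
\newcommand{\rev}{^{\mathrm{rev}}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\infobox}[1]{\begin{center}\fbox{\parbox{0.94\textwidth}{#1}}\end{center}}

\title{Turing Machines on a Path:\\ Local Satisfiability in Pearl's Causal Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

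\begin{abstract}
Ganian, Gr\"undel and Wietheger solved linear probabilistic satisfiability on formulas of
bounded treewidth by linear programming, and remarked that dynamic programming does not seem
to apply. We identify an obstacle that persists when every constraint concerns two neighbouring
variables on a path: such constraints, although convex, simulate Turing machines exactly.
For five fixed sets of linear constraints over six-valued variables, satisfiability along a path is
\cls{P}-complete. It is \cls{EXPTIME}-complete when the number of repetitions of one set is
given in binary, and undecidable when that set is repeated forever. With interventions and nine
values, the first two problems become \cls{NP}-complete and \cls{NEXP}-complete.
Assuming $\cls{NC}\neq\cls{P}$, we also determine the subgraph-closed classes of constraint graphs
that admit efficient parallel algorithms, for binary coefficients and each fixed domain size of at
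least three. Finally, the simulation shows that it is undecidable whether a Markov decision process,
started in a given state, can keep its state distribution in a given convex polytope.
\end{abstract}

\section{Introduction}\label{sec:intro}

Pearl's Causal Hierarchy (PCH)~\cite{Pearl09} sorts statements about random variables by the kind
of access they presuppose. Its probabilistic layer speaks about observations, as in
$\Pr(X=1\wedge Y=0)\le\frac13$. Its causal layer adds interventions, as in
$\Pr([X=1]\,Y=0)\le\frac13$, and its counterfactual layer combines several interventions in one
event. The \textsc{Satisfiability} problem asks whether a set of such statements has a model. For
linear inequalities on the first two layers we write \SAT{prob}{lin} and \SAT{causal}{lin}. Both
problems are \cls{NP}-complete~\cite{FHM90,MII24}.

Ganian, Gr\"undel and Wietheger~\cite{GGW25} recently showed that \SAT{prob}{lin} is solvable in
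polynomial time on formulas of bounded primal treewidth. Their algorithm is unusual for this
parameter. It does not pass tables along a tree decomposition, but turns the whole decomposition
into one linear program. They observe that the problem appears to resist dynamic programming, and
they propose treewidth-guided linear programming as a technique for further study.

One obstacle to dynamic programming is easy to see. The primal graph only records which variables
share a probability \emph{term}, so a single \emph{inequality} may still connect distant parts of the
graph. Suppose that we remove this obstacle by requiring every inequality to involve only two
consecutive variables of a sequence $V_0,V_1,V_2,\dots$. Such formulas describe, for example, what is
known about a process that evolves in time.

For ordinary constraint satisfaction over a fixed finite domain, this case is trivial. A finite
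automaton solves it, long repetitive stretches can be skipped by repeated squaring, and an infinite
repetitive path is no harder. One might expect linear probability constraints to behave similarly.
Only a fixed number of probabilities cross each cut of the path. Moreover, the models of a formula
form a convex set, so there is no evident way to express a case distinction. This article shows that
the expectation fails as badly as it can.

\paragraph*{Contributions}
A \emph{gadget} is a finite set of constraints on two variables, and a \emph{chain} is a formula
obtained by placing one gadget on each edge of a path. Our main result (Theorem~\ref{thm:main}) is
that every Turing machine is simulated by chains over five gadgets, with one edge per step of the
machine. The gadgets do not depend on the input. This has the following consequences
(Corollary~\ref{cor:main}).

\infobox{There are five fixed linear probabilistic gadgets over a domain of size $6$ for which
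satisfiability of chains is\\[2pt]
\textbf{(1)} \cls{P}-complete if the chain is written out,\\
\textbf{(2)} \cls{EXPTIME}-complete if one gadget is repeated a number of times given in binary,\\
\textbf{(3)} undecidable if one gadget is repeated forever.}

Over a larger fixed domain, the same holds if every constraint merely says that some event has
probability $\frac12$. This is a special case of Boole's problem of deciding whether given events can
have given probabilities~\cite{Hailperin65}.

Result~\textbf{(1)} rules out dynamic programming with polynomial-size tables that can be merged in
parallel, unless $\cls{NC}=\cls{P}$. Result~\textbf{(2)} rules out efficient repeated squaring without
any assumption. Both statements are made precise at the end of Section~\ref{sec:prob}.

We also locate the point at which parallel algorithms stop working. The \emph{constraint graph} of a
formula joins two variables if they occur in a common inequality.

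\infobox{Let coefficients be written in binary and let the domain size $d$ be fixed.\\[2pt]
\textbf{(4)} For $d\ge3$, \SAT{prob}{lin} on a subgraph-closed class of constraint graphs is in
\cls{NC} if the class excludes some path, and \cls{P}-hard otherwise. For $d=2$, it is in \cls{NC} on
paths.}

Moving to the second layer of the PCH adds nondeterminism to the simulation
(Theorem~\ref{thm:causal}).

\infobox{\textbf{(5)} There are six fixed linear causal gadgets over a domain of size $9$ for which
satisfiability of chains is \cls{NP}-complete, and \cls{NEXP}-complete if numbers of repetitions are
given in binary.}

\paragraph*{Extensions to Verification}
An infinite chain asks whether a distribution can be steered forever within linear constraints.
This question has been studied for Markov decision processes under the name of distributional
safety. With a given initial distribution, it was known to be at least as hard as the Skolem problem
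for linear recurrences, and its decidability was left open~\cite{AGV18,ACMZ23}. We prove that it is
undecidable, already for one fixed process with $43$ states. We obtain the same for termination, over
the reals and from a given initial state, of a loop whose body is a single conjunction of linear
inequalities (Theorem~\ref{thm:verif}). We are not aware of an earlier undecidability proof for either
problem.

\paragraph*{Proof Techniques}
It is well known that a piecewise linear map of the plane can simulate a Turing
machine~\cite{Moore90,KCG94}. The graph of such a map is not convex. Linear inequalities can say
$y\ge\max(a,b)$ but not $y=\max(a,b)$, and the relaxed system has many solutions that do not follow
the machine.

We remove these solutions by duality. If every relaxed maximum is charged a cost, and the costs
decay quickly enough over time, then the true trajectory is the cheapest one. The dual of this
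optimization problem again lives on a path. We run the primal and the dual system side by side and
carry one more number that accounts for the duality gap. Every single step of the resulting system is
described by a polytope. A quadratic expression, which appears only in the analysis, records any
deviation from the machine. Its discounted value starts at zero, never increases, and must end at or
tend to zero. Hence no deviation occurs.

Several ingredients are borrowed. Expressing optimality by primal and dual feasibility is a textbook
device. Hempel et al.~\cite{HGL13} obtained continuous piecewise linear maps from parametric linear
programs by writing them as differences of convex maps. What we add is a single bounded polytope, of
dimension independent of the time horizon, that enforces arbitrarily many iterations exactly. The proof of
Result~\textbf{(4)} stores the state of a circuit in the digits of one number, in the manner
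of~\cite{HM87,KR89}, and relaxes reflections as in~\cite{BN01,KP11}. Result~\textbf{(5)} uses the idea
from~\cite[Theorem~9]{GGW25} that the causal order of two variables stores a bit.

\paragraph*{Related Work}
The closest work is~\cite{GGW25}, whose Theorem~5 supplies the upper bounds in Results~\textbf{(1)}
and~\textbf{(2)}. Its hardness proof for the causal layer has a matching as its primal graph, but places no
bound on the treewidth of the constraint graph. Earlier tractable cases of probabilistic
satisfiability are due to Andersen and Pretolani~\cite{AP01}.

General linear programming is \cls{P}-hard~\cite{DLR79}, but the standard reductions copy the wiring
of a circuit into the constraint matrix. On bounded treewidth, problems definable in monadic
second-order logic are solvable in logarithmic space~\cite{EJT10}, and linear programs can be solved to
high accuracy by fast sequential algorithms~\cite{DLY21}. Orlin~\cite{Orlin81} proved
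\cls{PSPACE}-completeness of periodic discrete problems in which the repeated block is part of the
input.

Earlier undecidability results for related dynamical systems use features that our setting lacks.
Examples are temporal specifications of Markov decision processes~\cite{KVAK10}, control sets that
are unions of affine subspaces~\cite{FOPSW19}, and integer loops with piecewise linear updates or an
irrational coefficient~\cite{BGM12}.

\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$. A \emph{polytope} is a bounded set defined by finitely many non-strict
linear inequalities with rational coefficients.

\paragraph*{Syntax and Semantics}
We follow~\cite{GGW25}. All variables range over a domain $D$ of size $d$. An \emph{event} is a Boolean
combination of atoms $V=v$. A formula of \Lang{prob}{lin} is a finite set of linear inequalities in
terms $\Pr(A)$, where $A$ is an event. An equation stands for two inequalities. In \Lang{prob}{base},
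each inequality compares two terms. In \Lang{causal}{lin}, terms may also contain interventions; we
only need terms $\Pr([V=v]\,A)$.

Coefficients are rationals written in binary. This matters only in Section~\ref{sec:local}. The
gadgets of Sections~\ref{sec:prob} and~\ref{sec:causal} are fixed, so their coefficients can be
written by repeated addition as in~\cite{GGW25}.

A \emph{model} consists of hidden variables with a joint distribution, a linear order $\prec$ of the
observed variables, and, for each observed variable, a function that computes it from the hidden
variables and its predecessors. The intervention $[V=v]$ replaces the function of $V$ by the constant
$v$. Every joint distribution of the observed variables arises from a model, so for
\Lang{prob}{lin} we work with distributions directly.

\paragraph*{Constraint Graphs and Chains}
The \emph{constraint graph} of a formula has the variables as vertices, and an edge between any two that
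occur in a common inequality. It contains the primal graph. By~\cite[Theorem~5]{GGW25},
\SAT{prob}{lin} is therefore in \cls{P} on constraint graphs of bounded treewidth; the linear program
used there accepts binary coefficients without change.

A \emph{gadget} is a formula $\psi(V,V')$ over two variables. Given a finite family of gadgets
$\psi_a$ indexed by letters $a$, the \emph{chain} of a word $a_1\dots a_N$ is
\[
\Phi(a_1\dots a_N)=\bigcup_{t=1}^{N}\psi_{a_t}(V_{t-1},V_t).
\]
The chain of an infinite word is \emph{satisfiable} if the chains of all finite prefixes are. For
probabilistic gadgets, compactness shows that this is the same as the existence of one distribution of
$V_0,V_1,\dots$ that satisfies all constraints. A gadget is \emph{fair} if all its constraints have the
form $\Pr(A)=\frac12$. Such a constraint can be written as $\Pr(A)=\Pr(\neg A)$, so fair gadgets belong to
\Lang{prob}{base}.

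\paragraph*{Machines and Complexity Classes}
Our Turing machines are deterministic, have one two-way infinite tape, and move the head in every step.
They never halt. A machine \emph{rejects} when it enters a designated state different from the initial one.
The class \cls{NC} contains the problems solvable in polylogarithmic time on polynomially many
processors, and \cls{P}-hardness refers to logarithmic-space reductions~\cite{GHR95}. The class
$\Pi^0_1$ contains the complements of recursively enumerable sets.

\section{Local Formulas and Structural Insights}\label{sec:local}

We begin with two cases in which tables of polynomial size can be merged in parallel.

\begin{proposition}\label{prop:nc}
\SAT{prob}{lin} is in \cls{NC} in each of the following cases.
\begin{enumerate}
\item[(a)] The numbers $d$ and $h$ are fixed, and the constraint graph has no path on $h$ vertices.
\item[(b)] We have $d=2$, and the constraint graph is a path.
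\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose a root in each component and delete it. In each component that arises, choose a
neighbour of the deleted vertex as its child, delete it, and continue. Every branch of the resulting
forest is a path of the graph, so fewer than $h$ rounds of connectivity computations suffice. Adjacent
vertices lie on a common branch, and hence so do the variables of any inequality. Assign each
inequality to its deepest variable. Inequalities without variables are checked directly.

For a variable $V$, let $B_V$ consist of $V$ and its ancestors. Let $Q_V$ be the set of distributions on
$B_V$ that extend to the descendants of $V$ so that all inequalities assigned to $V$ or its descendants
hold. A distribution lies in $Q_V$ if and only if it satisfies the inequalities assigned to $V$ and,
for each child $W$, is a marginal of a member of $Q_W$. Indeed, the extensions for different children can
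be made conditionally independent given $B_V$. The formula is satisfiable if and only if $Q_V$ is
nonempty for all roots $V$.

We compute these polytopes level by level, and test the roots, by Fourier--Motzkin elimination. Each
level eliminates at most $d^h$ coordinates. Each elimination runs in \cls{NC} and increases the size of
the description polynomially. The number of consecutive eliminations is thus constant, and the claim
follows.

(b) Let the path be $V_0,\dots,V_N$, where we may assume $N\geq1$, and assign each inequality to an edge
containing its variables. The distributions of $(V_{t-1},V_t)$ that satisfy the inequalities of this edge form a
polytope of dimension at most $3$. Let $R_t\subseteq[0,1]^2$ be its image under the map to
$(\Pr(V_{t-1}=1),\Pr(V_t=1))$. Edge distributions with matching marginals combine into a Markov chain.
So the formula is satisfiable if and only if the composition of the relations $R_1,\dots,R_N$ is
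nonempty.

We store each relation by its vertices and compose along a balanced binary tree. If $R$ and $R'$ are
nonempty and have $k$ vertices in total, then $\{(x,y,z)\mid (x,y)\in R,\ (y,z)\in R'\}$ is defined by
$O(k)$ inequalities. By Euler's formula it has $O(k)$ vertices. We find them by trying all triples of
inequalities in parallel, project them to $(x,z)$, and discard the points that are not extreme. Each of
the $O(\log N)$ rounds multiplies the largest number of vertices and the largest bit length by a
constant, so both remain polynomial.
\end{proof}

One more domain value is enough for hardness. The proof also illustrates the method of the next
section: a quadratic invariant forces linear inequalities to be tight.

\begin{theorem}\label{thm:three}
For every fixed $d\ge3$, \SAT{prob}{lin} with binary coefficients is \cls{P}-complete on formulas whose
constraint graph is a path.
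\end{theorem}

\begin{proof}
Membership in \cls{P} was noted above. We reduce from the \cls{P}-complete NOR circuit value
problem~\cite{GHR95}. There are gates $1,\dots,N$, each with at most two predecessors of smaller index.
A gate is true if and only if none of its predecessors is true, and we ask whether gate $N$ is true.

Let $n_{ij}$ be the number of true predecessors of gate $j$ among the gates $1,\dots,i-1$. Put
\[
s_i=\sum_{j\ge i}n_{ij}\,16^{i-j}
\qquad\text{and}\qquad
e_i=\sum_{j\,:\,i\text{ is a predecessor of }j}16^{i-j}.
\]
Then $s_1=0$, and gate $N$ is true if and only if $s_N=0$. Write $s_i=n_{ii}+r$. Since each gate has at
most two predecessors, $0\le r\le r+e_i\le\frac2{15}$. We have $s_{i+1}=16(r+e_i)$ if $n_{ii}=0$, and
$s_{i+1}=16r$ otherwise.

The \emph{down-fold} at $\theta$ is the map $x\mapsto\min(x,2\theta-x)$, and the \emph{up-fold} is
$x\mapsto\max(x,2\theta-x)$. Three consecutive folds act on $s_i$ as follows.
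\begin{center}
\begin{tabular}{cccc}
\toprule
$s_i$ & down at $5/4$ & up at $3/4$ & down at $5/4+e_i/2$\\
\midrule
$r$ & $r$ & $3/2-r$ & $1+r+e_i$\\
$1+r$ & $1+r$ & $1+r$ & $1+r$\\
$2+r$ & $1/2-r$ & $1+r$ & $1+r$\\
\bottomrule
\end{tabular}
\end{center}
Applying $x\mapsto16(x-1)$ then gives $s_{i+1}$. We obtain a sequence of $4(N-1)$ maps, computable in
logarithmic space, that takes $0$ to $s_N$ through values in $[0,3]$.

Take a path with one edge for each map. For a variable $V$, abbreviate $x=12\Pr(V=1)$ and
$q=12\Pr(V=2)$, and write $x',q'$ for the next variable. We require $x=q=0$ at both ends of the path,
and place the following constraints on the edges:
\begin{align*}
\text{up-fold at }\theta:&\quad x'\ge x,\quad x'\ge2\theta-x,\quad q'=q+2\theta(x'-x);\\
\text{down-fold at }\theta:&\quad x'\le x,\quad x'\le2\theta-x,\quad q'=q+2\theta(x'-x);\\
\text{affine map}:&\quad x'=16(x-1),\quad q'=256(q-2x+1).
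\end{align*}
Let $g=q-x^2$ and $g'=q'-x'^2$. For the affine map, $g'=256g$. For a fold, the equation for $q'$ is
equivalent to
\[
g'=g+(x-\theta)^2-(x'-\theta)^2.
\]
The two inequalities give $|x'-\theta|\ge|x-\theta|$, with equality exactly when $x'$ is the image of $x$
under the fold.

Suppose that the formula has a model. Then $g$ is zero at the start, is never positive, and stays
negative once it is negative. Since it is zero at the end, all folds are exact, and $s_N=0$.
Conversely, if $s_N=0$, let $x$ follow the maps and set $q=x^2$. As $x+q\le12$, independent variables
with these probabilities exist, and they satisfy the formula.
\end{proof}

Proposition~\ref{prop:nc} and Theorem~\ref{thm:three} together give Result~\textbf{(4)}.

\section{Chains of Probabilistic Constraints}\label{sec:prob}

In Theorem~\ref{thm:three}, the circuit is stored in long coefficients that differ from edge to edge.
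We now simulate computations of any length with a fixed set of gadgets. We write $w\rev$ for the
reversal of a word $w$, and $\#^\omega$ for the infinite repetition of the letter $\#$.

\begin{theorem}\label{thm:main}
For every Turing machine $M$ there are gadgets
$\psi_\st,\psi_0,\psi_1,\psi_\#,\psi_\en\in\Lang{prob}{lin}$ over a domain of size $6$ such that, for
all $w\in\{0,1\}^*$ and $T\ge0$:
\begin{enumerate}
\item[(a)] $\Phi(\st\,w\rev\,\#^T\,\en)$ is satisfiable if and only if $M$ does not reject $w$ within
$T$ steps;
\item[(b)] $\Phi(\st\,w\rev\,\#^\omega)$ is satisfiable if and only if $M$ never rejects $w$.
\end{enumerate}
Over a larger finite domain that depends only on $M$, the gadgets can be chosen to be fair.
\end{theorem}

\paragraph*{Enforcing a Piecewise Linear Map by a Polytope}
A function is \emph{max-affine} if it is the maximum of finitely many affine functions with rational
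coefficients. We call $F\colon\R^m\to\R^m$ \emph{piecewise linear} if each of its coordinates is a
difference of two max-affine functions. Fix a polytope $X\subseteq[0,1]^m$ and put
\[
Z=X\times[-1,1]^m\times[-m,m].
\]
The \emph{gap} of a point $\xi=(x,\lambda,z)\in Z$ is $g(\xi)=z-\lambda\cdot x$. The next lemma is the core
of the construction.

\begin{lemma}\label{lem:step}
For every piecewise linear map $F\colon\R^m\to\R^m$ there are a number $\varepsilon\in(0,\frac12]$ and a
polytope $R_F\subseteq Z\times Z$ with the following properties, where $\xi=(x,\lambda,z)$ and
$\xi'=(x',\lambda',z')$.
\begin{enumerate}
\item[(i)] If $(\xi,\xi')\in R_F$, then $g(\xi)\ge\varepsilon g(\xi')$. If equality holds, then $x'=F(x)$.
\item[(ii)] Let $x\in X$ and $\xi'\in Z$ satisfy $x'=F(x)$ and $g(\xi')=0$. Then there are $\lambda$ and
$z$ such that $(\xi,\xi')\in R_F$ and $g(\xi)=0$.
\end{enumerate}
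\end{lemma}

\begin{proof}
Write the $i$th coordinate of $F$ as $f_i-f_{m+i}$, where $f_j(x)=\max_k(a_{jk}\cdot x+b_{jk})$ for
$j\in[2m]$. Choose a rational $\varepsilon\in(0,\frac12]$ with $4m\varepsilon\|a_{jk}\|_\infty\le1$ for all
$j,k$. Let $R_F$ consist of the pairs $(\xi,\xi')\in Z\times Z$ for which there are reals $y_j$ and
$\mu_{jk}\ge0$ such that
\begin{align}
&y_j\ge a_{jk}\cdot x+b_{jk} &&\text{for all }j,k,\label{eq:relax}\\
&x'_i=y_i-y_{m+i} &&\text{for all }i\in[m],\label{eq:next}\\
&\textstyle\sum_k\mu_{ik}=2+\lambda'_i,\qquad\sum_k\mu_{m+i,k}=2-\lambda'_i
 &&\text{for all }i\in[m],\label{eq:mass}\\
&\textstyle\lambda=\varepsilon\sum_{j,k}\mu_{jk}a_{jk},\label{eq:dual}\\
&\textstyle z=\varepsilon\bigl(z'+2\sum_jy_j-\sum_{j,k}\mu_{jk}b_{jk}\bigr).\label{eq:acc}
\end{align}
These conditions are jointly linear in $\xi,\xi',y,\mu$. So $R_F$ is a bounded projection of a rational
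polyhedron, and hence a polytope.

For a solution of \eqref{eq:relax}--\eqref{eq:acc}, put
\[
s=\sum_{j,k}\mu_{jk}\,(y_j-a_{jk}\cdot x-b_{jk}).
\]
Equations \eqref{eq:next} and \eqref{eq:mass} give $\sum_{j,k}\mu_{jk}y_j=2\sum_jy_j+\lambda'\cdot x'$. With
\eqref{eq:dual} and \eqref{eq:acc}, we get
\begin{equation}\label{eq:gap}
\begin{aligned}
\varepsilon s&=\varepsilon\Bigl(2\sum_jy_j-\sum_{j,k}\mu_{jk}b_{jk}\Bigr)
 +\varepsilon\lambda'\cdot x'-\lambda\cdot x\\
&=z-\varepsilon z'+\varepsilon\lambda'\cdot x'-\lambda\cdot x
 \;=\;g(\xi)-\varepsilon g(\xi').
\end{aligned}
\end{equation}

(i) By \eqref{eq:relax}, every summand of $s$ is nonnegative, which proves the inequality. In the case of
equality, all summands vanish. By \eqref{eq:mass} and $\|\lambda'\|_\infty\le1$, for each $j$ there is a $k$
with $\mu_{jk}>0$. For this $k$ we have $y_j=a_{jk}\cdot x+b_{jk}$, and \eqref{eq:relax} then yields
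$y_j=f_j(x)$. Now \eqref{eq:next} says that $x'=F(x)$.

(ii) Set $y_j=f_j(x)$. For each $j$, put the whole amount prescribed by \eqref{eq:mass} on one index $k$
that attains the maximum in $f_j(x)$. Define $\lambda$ and $z$ by \eqref{eq:dual} and \eqref{eq:acc}. Then
\eqref{eq:relax}--\eqref{eq:acc} hold and $s=0$, so \eqref{eq:gap} gives $z=\lambda\cdot x$. The
$\mu_{jk}$ sum to $4m$. Hence $\|\lambda\|_\infty\le1$ and $|z|\le m$, that is, $\xi\in Z$.
\end{proof}

The condition $g(\xi)=0$ is not linear. It becomes linear once either $x$ or $\lambda$ is fixed, and we
need to impose it only at the ends of the path. For a rational point $x^0\in X$, define the polytopes
\[
I(x^0)=\{(x,\lambda,z)\in Z\mid x=x^0,\ z=\lambda\cdot x^0\},\qquad
E=\{(x,\lambda,z)\in Z\mid\lambda=0,\ z=0\}.
\]
The gap vanishes on both.

\begin{lemma}\label{lem:orbit}
Let $F_1,F_2,\dots$ be piecewise linear maps, let $x^0\in X$ be rational, and put $x^t=F_t(x^{t-1})$.
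Call a finite or infinite sequence $\xi_0,\xi_1,\dots$ a \emph{run} if $\xi_0\in I(x^0)$ and
$(\xi_{t-1},\xi_t)\in R_{F_t}$ for all its indices $t\ge1$.
\begin{enumerate}
\item[(a)] There is a run $\xi_0,\dots,\xi_N$ with $\xi_N\in E$ if and only if $x^0,\dots,x^N\in X$.
\item[(b)] The following are equivalent: there are runs of every finite length; there is an infinite
run; $x^t\in X$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varepsilon_t$ be the number that Lemma~\ref{lem:step} provides for $F_t$. For a run, put
$\gamma_t=\varepsilon_1\cdots\varepsilon_t\,g(\xi_t)$. Lemma~\ref{lem:step}(i) gives
\[
0=\gamma_0\ge\gamma_1\ge\gamma_2\ge\cdots.
\]
If the run ends in $E$, then the last term is zero. If the run is infinite, then $\gamma_t\to0$, because
$|g|\le2m$ on $Z$ and $\varepsilon_t\le\frac12$. In both cases all $\gamma_t$ are zero. By the equality case
of Lemma~\ref{lem:step}(i) and induction, the first component of $\xi_t$ is $x^t$. In particular,
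$x^t\in X$.

Conversely, let $x^0,\dots,x^N\in X$. Start from $\xi_N=(x^N,0,0)\in E$ and apply
Lemma~\ref{lem:step}(ii) for $t=N,\dots,1$. This produces points $\xi_t$ with first component $x^t$ and
gap zero, so $\xi_0\in I(x^0)$. This proves (a), and it shows that the third statement of (b) implies the
first.

Finally, suppose that there are runs of every finite length. The sequences in the compact space
$Z^{\mathbb N}$ that begin with a run of length $N$ form a nonempty closed set, and these sets decrease
with $N$. Any point of their intersection is an infinite run.
\end{proof}

\paragraph*{Turing Machines as Piecewise Linear Maps}
The following encoding is essentially that of~\cite{Moore90,KCG94}. We include a proof to obtain the
form required above. All configurations have finitely many non-blank cells.

\begin{lemma}\label{lem:tm}
For every Turing machine $M$ there are an encoding of its configurations by rational points of
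$[0,1]^2$, a polytope $X\subseteq[0,1]^2$, and piecewise linear maps $F_0,F_1,F_\#$ such that:
\begin{enumerate}
\item[(i)] the code of a configuration lies in $X$ if and only if its state is not the rejecting one;
\item[(ii)] $F_\#$ takes the code of each configuration to the code of its successor;
\item[(iii)] for $a\in\{0,1\}$, the map $F_a$ takes the code of the initial configuration on input $w$ to
that on input $aw$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify the states and the tape symbols bijectively with the even digits $0,2,\dots,b-2$ in a suitable
even base $b$. Let the blank be $0$ and the rejecting state be $b-2$. For a sequence $\sigma$ of digits, put
$\langle\sigma\rangle=\sum_{i\ge1}\sigma_ib^{-i}$. The configuration with state $q$, tape
$\dots c_{-1}c_0c_1\dots$ and head on $c_0$ has the code
\[
\bigl(\langle q\,c_{-1}c_{-2}\dots\rangle,\ \langle c_0c_1\dots\rangle\bigr).
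\]
Then (i) holds for $X=[0,\frac{b-3}{b}]\times[0,1]$. Property (iii) holds for
$F_a(x_1,x_2)=(x_1,(\hat a+x_2)/b)$, where $\hat a$ is the digit of the input symbol $a$.

The codes with given $q,c_{-1},c_0$ lie in the rectangle
\[
\Bigl[\frac qb+\frac{c_{-1}}{b^2},\ \frac qb+\frac{c_{-1}+1}{b^2}\Bigr]\times
\Bigl[\frac{c_0}b,\ \frac{c_0+1}b\Bigr].
\]
These rectangles $B_1,\dots,B_r$ are pairwise disjoint, since the digits are even. Suppose that $M$
writes $c$ and enters state $q'$. The step replaces the two prefixes $qc_{-1}$ and $c_0$ by $q'c\,c_{-1}$
and the empty word if the head moves right, and by $q'$ and $c_{-1}c$ if it moves left. Thus, on the codes
in $B_k$, a step agrees with a rational affine map.

Fix a coordinate, and let $h_k$ be that coordinate of the affine map for $B_k$. Let $\delta_k(x)$ be the
$\ell_\infty$-distance from $x$ to $B_k$, which is a max-affine function. The rectangles are compact and
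disjoint. So for a large integer $K$, the function
\[
\max_k\,(h_k-K\delta_k)=\max_k\Bigl(h_k+K\sum_{l\ne k}\delta_l\Bigr)-K\sum_l\delta_l
\]
equals $h_k$ on $B_k$ for every $k$. Sums and maxima of max-affine functions are max-affine, so we can
take this function as the coordinate of $F_\#$.
\end{proof}

\paragraph*{From Polytopes to Probabilities}
It remains to express polytopes by gadgets.

\begin{lemma}\label{lem:encode}
For every finite family of polytopes $R_a\subseteq[0,1]^k\times[0,1]^k$ there are gadgets
$\psi_a\in\Lang{prob}{lin}$ over a domain of size $k+1$ with the following property. For every word
$a_1\dots a_N$, the chain $\Phi(a_1\dots a_N)$ is satisfiable if and only if there are points
$\xi_0,\dots,\xi_N$ with $(\xi_{t-1},\xi_t)\in R_{a_t}$ for all $t\in[N]$. Over a larger finite domain, the
gadgets can be chosen to be fair.
\end{lemma}

\begin{proof}
For the first claim, let $D=\{0,\dots,k\}$ and $\xi(V)=(k\Pr(V=i))_{i\in[k]}$. The gadget $\psi_a(V,V')$
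states that $(\xi(V),\xi(V'))\in R_a$. A model yields the points $\xi_t=\xi(V_t)$. Conversely, any points of
$[0,1]^k$ are realized by independent variables, where the value $0$ takes the remaining probability.

For fair gadgets, describe $R_a$ by inequalities with integer coefficients in the unknowns
$p_1,\dots,p_{2k}$. Add a slack unknown to each inequality, and multiply all constant terms by one more
unknown $p_n$. By adding unknowns that are required to be zero, we can use the same $n$ for all $a$. We
obtain a system of equations
\begin{equation}\label{eq:std}
\sum_{i\in[n]}c_ip_i=\sum_{i\in[n]}c'_ip_i,\qquad c_i,c'_i\in\{0,\dots,C\},
\end{equation}
for some constant $C\ge1$. Its nonnegative solutions with $p_n=1$ form a bounded set that projects onto
$R_a$. Choose an integer $L\ge1$ with $L\ge C\sum_ip_i$ for all these solutions and all $a$.

A variable is now a triple $V=(W,Y,J)$ with $W\in([n]\times[C])\cup\{*\}$, $Y\in[L]$ and $J\in\{0,1\}$.
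Put $p_i(V)=L\Pr(W=(i,1))$. For $V'=(W',Y',J')$, the gadget for $a$ first consists of the following
equations:
\begin{itemize}
\item $\Pr(Y'=j)=\Pr(W'=(n,1))$ for all $j\in[L]$, which force $p_n(V')=1$;
\item $\Pr(W'=(i,c))=\Pr(W'=(i,1))$ for all $i\in[n]$ and $c\in[C]$;
\item $\Pr(W'\in\{(i,c)\mid c\le c_i\})=\Pr(W'\in\{(i,c)\mid c\le c'_i\})$ for each
equation~\eqref{eq:std};
\item $\Pr(W'=(i,1))=\Pr(W=(k+i,1))$ for all $i\in[k]$.
\end{itemize}
In a model of the chain, $p(V_t)$ solves the system for $a_t$. Hence the points
$\xi_t=(p_{k+i}(V_t))_{i\in[k]}$ satisfy $(\xi_{t-1},\xi_t)\in R_{a_t}$. Conversely, given such points,
extend each pair $(\xi_{t-1},\xi_t)$ to a solution $p$. Let $W_t$ take each value $(i,c)$ with probability
$p_i/L$, and the value $*$ otherwise. Let $W_0$ take the value $(k+i,1)$ with probability $(\xi_0)_i/L$, and
$*$ otherwise. Make all $Y_t$ and $J_t$ uniform, and all components independent. This is a model.

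Each constraint so far has the form $\Pr(A)=\Pr(B)$, where $A$ and $B$ do not mention $J$ or $J'$. Let $G$
be the event $(A\leftrightarrow B)\wedge J'=1$, and replace the constraint by
\[
\Pr\bigl((A\wedge\neg B)\vee G\bigr)=\tfrac12
\qquad\text{and}\qquad
\Pr\bigl((B\wedge\neg A)\vee G\bigr)=\tfrac12.
\]
Both disjunctions are disjoint, so subtracting these equations gives $\Pr(A)=\Pr(B)$. In the model just
constructed, $A\wedge\neg B$ and $B\wedge\neg A$ have the same probability $\rho$, and
$\Pr(G)=(1-2\rho)/2$. So this model satisfies the new constraints as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $X,F_0,F_1,F_\#$ from Lemma~\ref{lem:tm}, and let $x^0$ be the code of the initial configuration on the
empty input. Here $m=2$, so $Z\subseteq\R^5$. Define
\[
R_\st=Z\times I(x^0),\qquad R_\en=E\times Z,\qquad R_a=R_{F_a}\quad\text{for }a\in\{0,1,\#\}.
\]
After an affine change of coordinates we have $Z\subseteq[0,1]^5$. Lemma~\ref{lem:encode} then provides
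gadgets over a domain of size $6$, as well as fair gadgets.

The maps named by $w\rev$ take $x^0$ to the code of the initial configuration on $w$, and all intermediate
points lie in $X$. Each subsequent letter $\#$ performs one step of $M$. The resulting points stay in $X$
exactly as long as $M$ has not rejected. Statements (a) and (b) now follow from the corresponding parts of
Lemma~\ref{lem:orbit}.
\end{proof}

\begin{corollary}\label{cor:main}
There are five fixed gadgets in \Lang{prob}{lin} over a domain of size $6$ for which it is
\begin{enumerate}
\item[(a)] \cls{P}-complete to decide satisfiability of $\Phi(\st\,w\,\#^T\,\en)$, given $w$ and $T$ in unary;
\item[(b)] \cls{EXPTIME}-complete to decide the same with $T$ in binary;
\item[(c)] $\Pi^0_1$-complete to decide satisfiability of $\Phi(\st\,w\,\#^\omega)$, given $w$.
\end{enumerate}
The same holds for five fair gadgets over a larger fixed domain. Moreover, \SAT{prob}{base} is
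\cls{P}-complete for $d=2$ on constraint graphs of some fixed pathwidth.
\end{corollary}

\begin{proof}
Let $M$ use the first two bits of its input to select one of three tasks. In the first, it decides a
\cls{P}-complete language in polynomial time. In the second, it decides an \cls{EXPTIME}-complete language in
exponential time. In both, it rejects exactly the non-members. In the third, it runs a universal machine
and rejects if that machine halts. Theorem~\ref{thm:main} gives the three lower bounds, with $T$ a bound
on the running time in (a) and (b).

For the upper bounds in (a) and (b), write out the chain and apply~\cite[Theorem~5]{GGW25}. In (c), an
unsatisfiable chain has an unsatisfiable finite prefix, which can be found by search. For the last
claim, fix a surjection from $\{0,1\}^r$ onto the domain of the fair gadgets and replace each variable by
$r$ binary ones. The constraint graph then has pathwidth at most $2r-1$.
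\end{proof}

\paragraph*{Consequences for Dynamic Programming}
Consider an algorithm for these chains that assigns a table to each subword. It computes the table of a
single letter directly, obtains the table of a concatenation from the tables of its two parts, and reads
the answer from the table of the whole word.

If the tables have polynomial size and these operations are in \cls{NC}, then merging along a balanced
tree solves the problem of Corollary~\ref{cor:main}(a) in \cls{NC}. This implies $\cls{NC}=\cls{P}$. If the
tables for $\st\,w\,\#^T\,\en$ have size polynomial in $|w|+\log T$ and the operations take polynomial time,
then repeated squaring solves the problem of Corollary~\ref{cor:main}(b) in polynomial time. This
contradicts the time hierarchy theorem. Some restriction of this kind is necessary, since an unrestricted
table could simply store the whole linear program of~\cite{GGW25}.

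\section{Chains of Causal Constraints}\label{sec:causal}

On the causal layer we add a wildcard letter ``$?$'' that stands for an unknown input bit.

\begin{theorem}\label{thm:causal}
There are six fixed gadgets in \Lang{causal}{lin} over a domain of size $9$ for which satisfiability of
$\Phi(\st\,{?}^{\ell}\,w\,\#^T\,\en)$, given $w$, $\ell$ and $T$, is \cls{NP}-complete if $\ell$ and $T$ are
unary, and \cls{NEXP}-complete if they are binary.
\end{theorem}

\begin{proof}
The upper bounds follow by writing out the chain, as $\SAT{causal}{lin}\in\cls{NP}$~\cite{MII24}.

Let $M$ be a machine and let $R_a\subseteq[0,1]^5\times[0,1]^5$ be the five polytopes from the proof of
Theorem~\ref{thm:main}. We use the domain $\{0,\dots,5,\alpha,\beta,\bot\}$ and put
$\xi(V)=(7\Pr(V=i))_{i\in[5]}$. As before, $\psi_a(V,V')$ states that $(\xi(V),\xi(V'))\in R_a$. With the
abbreviation $u=7\Pr(V'=\alpha)$, the gadget $\psi_?(V,V')$ states that
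\begin{gather*}
(\xi(V),\xi(V'),u)\in\conv\bigl((R_0\times\{0\})\cup(R_1\times\{1\})\bigr),\qquad
7\Pr(V=\beta)=1-u,\\
\Pr([V=\bot]\,V'=\alpha)=0,\qquad\Pr([V'=\bot]\,V=\beta)=0.
\end{gather*}
We claim that a chain is satisfiable if and only if its wildcards can be replaced by bits so that the
resulting word $a_1\dots a_N$ has points $\xi_t$ with $(\xi_{t-1},\xi_t)\in R_{a_t}$ for all $t$.

Consider a model and a wildcard edge. If $V'\prec V$, then intervening on $V$ does not affect $V'$, and so
$u=0$. If $V\prec V'$, then $\Pr(V=\beta)=0$ for the same reason, and so $u=1$. In both cases
$(\xi(V),\xi(V'))\in R_u$.

Conversely, suppose that we have bits $u_t$ for the wildcard positions $t$, and suitable points $\xi_t$.
Take independent hidden variables $U_0,\dots,U_N$. The variable $U_t$ equals $i\in[5]$ with probability
$(\xi_t)_i/7$. It equals $\alpha$ with probability $u_t/7$ if $t$ is a wildcard position, and $\beta$ with
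probability $(1-u_{t+1})/7$ if $t+1$ is one. All remaining probability goes to $0$.

Orient each wildcard edge as $V_{t-1}\to V_t$ if $u_t=1$, and as $V_t\to V_{t-1}$ otherwise. An oriented
path has no cycle, so the orientation extends to a linear order. Set $V_t=0$ if an in-neighbour of $V_t$
equals $\bot$, and $V_t=U_t$ otherwise. Without interventions we have $V_t=U_t$ for all $t$, so the
constraints without interventions hold. Suppose that $u_t=1$. Then the intervention $[V_{t-1}=\bot]$ makes
$V_t=0$. Under $[V_t=\bot]$, the variable $V_{t-1}$ equals $0$ or $U_{t-1}$, and $U_{t-1}$ is never $\beta$.
So both causal constraints hold. The case $u_t=0$ is symmetric, and the claim follows.

By the proof of Theorem~\ref{thm:main}, the chain $\Phi(\st\,{?}^{\ell}\,w\rev\,\#^T\,\en)$ is therefore
satisfiable if and only if there is a word $y\in\{0,1\}^\ell$ such that $M$ does not reject $wy$ within $T$
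steps. Let $w$ be self-delimiting, and let its first bit select an \cls{NP}-complete or a
\cls{NEXP}-complete language. Let $M$ reject $wy$ exactly if $y$ is not a certificate for the instance in
$w$. The certificate length $\ell$ and the verification time $T$ are polynomial in the first case and
exponential in the second, which gives both lower bounds.
\end{proof}

\section{Linear Programs, Loops and Markov Decision Processes}\label{sec:verif}

Theorem~\ref{thm:main} can also be read without reference to the PCH. Its proof shows that feasibility of
linear programs is \cls{P}-complete when every inequality involves at most ten consecutive unknowns and all
coefficients, including the constant terms, come from a fixed finite set. Theorem~\ref{thm:three} gives the
same for four consecutive unknowns and binary coefficients. We now turn to infinite horizons.

A \emph{Markov decision process} has finitely many states and actions, and each state and action determine
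a distribution of the next state. A \emph{policy} chooses the actions, possibly at random and depending on
the history. Together with an initial state, it determines a distribution $\pi_t$ of the state at each
time~$t$.

\begin{theorem}\label{thm:verif}
The following problems are undecidable.
\begin{enumerate}
\item[(a)] Given a polytope $R\subseteq\R^6\times\R^6$ and a rational point $\zeta_0$, are there real points
$\zeta_1,\zeta_2,\dots$ with $(\zeta_{t-1},\zeta_t)\in R$ for all $t\ge1$?
\item[(b)] For a certain fixed Markov decision process with $43$ states and a fixed initial state: given a
polytope $S$ of distributions, is there a policy with $\pi_t\in S$ for all $t\ge0$?
\end{enumerate}
\end{theorem}

\begin{proof}
Take the machine $M$ of Corollary~\ref{cor:main}, with $Z$ rescaled into $[0,1]^5$. Given $w$, let
$I=I(x^w)$, where $x^w$ is the code of the initial configuration on $w$. By Lemma~\ref{lem:orbit}(b), $M$
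never rejects $w$ if and only if
\begin{equation}\label{eq:inf}
\text{there are }\xi_0\in I\text{ and }\xi_1,\xi_2,\dots\text{ with }(\xi_{t-1},\xi_t)\in R_\#
\text{ for all }t\ge1.
\end{equation}

(a) Let $\zeta_0=(0,0,0,0,0,1)$. Let $R$ be the convex hull of the pairs $(\zeta_0,(\xi,0))$ with $\xi\in I$
and the pairs $((\xi,0),(\xi',0))$ with $(\xi,\xi')\in R_\#$. A pair in $R$ whose first point has last
coordinate $1$ is of the first kind. A pair whose first point has last coordinate $0$ is of the second kind.
So an infinite sequence from $\zeta_0$ exists if and only if \eqref{eq:inf} holds.

(b) Let $D=\{0,\dots,5\}$. The states are $\{*\}\cup D\cup D^2$, the initial state is $*$, and the actions are
the elements of $D$. The action $v'$ leads from $*$ to $v'$, from $v$ to $(v,v')$, and from $(u,v)$ to
$(v,v')$. For a distribution $p$ on $D$, put $\xi(p)=(5p(i))_{i\in[5]}$. Let $S_0$ consist of the point mass at
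$*$. Let $S_1$ consist of the distributions $p$ on $D$ with $\xi(p)\in I$. Let $S_2$ consist of the
distributions on $D^2$ whose marginals $p,p'$ satisfy $(\xi(p),\xi(p'))\in R_\#$. Put
$S=\conv(S_0\cup S_1\cup S_2)$.

The three polytopes are supported on disjoint sets of states. So a policy stays in $S$ if and only if
$\pi_1\in S_1$ and $\pi_t\in S_2$ for all $t\ge2$. Let $p_t$ be the distribution of the action taken at time
$t$. Then $\pi_1=p_0$, and for $t\ge1$ the marginals of $\pi_{t+1}$ are $p_{t-1}$ and $p_t$. A policy that stays
in $S$ therefore yields \eqref{eq:inf} with $\xi_t=\xi(p_t)$. Conversely, given \eqref{eq:inf}, draw the
action at time $t$ independently from the distribution $p_t$ with $\xi(p_t)=\xi_t$.
\end{proof}

\section{Concluding Remarks}

Bounded treewidth makes linear probabilistic satisfiability solvable in polynomial time, but it does not
make the problem behave like a finite-state one. Five real numbers passed along a path under convex
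constraints can carry any computation. We leave the following questions open.

\begin{itemize}
\item \textbf{Smaller Domains.} For \cls{P}-completeness on paths with binary coefficients, three values
suffice and, unless $\cls{NC}=\cls{P}$, are necessary. Our undecidability proof uses six. What is the least
domain size for which infinite chains are undecidable?
\item \textbf{Polynomial Constraints.} Satisfiability of polynomial inequalities is
$\exists\R$-complete on edgeless primal graphs~\cite[Theorem~2]{GGW25}. Does this remain true for a fixed
domain size and constraint graphs of bounded treewidth?
\item \textbf{Exactness and Initial Conditions.} Our reductions use exact equations. They say nothing about
a fixed additive tolerance, where discretization becomes available~\cite{BM18}. Theorem~\ref{thm:verif}(a)
also depends on a given initial point, and on real values, since $\lambda$ depends on the entire future of
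the computation. It does not settle termination over the integers or from all initial points.
\end{itemize}

\end{document}
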